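\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How Much Mixup Improves the Model Performance: A Fourth-Power Law for All VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Fourth-Power Law for Mixup}
\institute{}
\maketitle

\begin{abstract}
A class of VC dimension $K$ can over-fit $n$ examples by an amount of order $\sqrt{K/n}$.
Mixup is widely used against over-fitting, and we determine what it does to this law.
For inputs with a bounded density on $[0,1]^d$, $d\ge2$, and mixing weights from $Beta(\alpha,\alpha)$, the worst-case generalization gap of the exact mixup loss is
\[
\sqrt{K^{\max\{1-2\alpha/d,\,0\}}/n}\;+\;(K/n)^2
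\]
up to logarithmic factors.
The upper bound holds for every hypothesis class, and deep ReLU networks attain it.
With tuned mixing weights and Lipschitz densities, the excess error on clean test data drops from $\sqrt{K/n}$ to its fourth power plus the minimax rate $n^{-1/(d+2)}$.
The main tool is a new maximal inequality for degenerate U-processes.
\end{abstract}

\section{Introduction}
Rich models can fit the accidents of a training sample.
The theory of Vapnik and Chervonenkis~\cite{vc} measures this effect: over a class of VC dimension $K$, training and test errors differ by order $\sqrt{K/n}$ in the worst case.
A popular remedy is mixup~\cite{mixup}, which trains on the interpolated examples
\begin{equation}
(\tilde x_{ij},\tilde y_{ij})=\lambda(x_i,y_i)+(1-\lambda)(x_j,y_j)
\end{equation}
with a random weight $\lambda$.
Kimura~\cite{kimura} asked how much this operation lowers the complexity of a hypothesis class, and how $\lambda$ should be chosen.
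The difficulty is that the $n^2$ mixed pairs depend on only $n$ examples, so the standard arguments return the same rate $\sqrt{K/n}$.

In this paper, we answer both questions for arbitrary VC classes.
We work with the exact mixup loss, in a fixed input dimension $d$, and assume no smoothness of the hypotheses.
Ignoring logarithmic factors, our results are as follows:
\begin{itemize}
\item For every class, the gap under mixup is at most $\sqrt{K^*/n}+(K/n)^2$, where $K^*\le K$ is an explicit function of $K$ and the law of $\lambda$. Both terms are necessary (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Deep ReLU networks attain this rate (Theorem~\ref{thm:deep}). Bounded one-hidden-layer networks of any width have a vanishing gap up to norm $n^{2/3-\varepsilon}$, while without mixup they over-fit at norm $n^{1/2+2/d}$ (Theorem~\ref{thm:shallow}).
\item For $K\ge n^{d/(d+2)}$, the best mixing law reduces the worst-case excess error on clean data from $\sqrt{K/n}$ to $n^{-1/(d+2)}+(K/n)^2$ (Theorem~\ref{thm:clean}).
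\item The randomness of $\lambda$ matters. With $\lambda=1/2$, the gap can be of order $K/n$ (Theorem~\ref{thm:mid}).
\end{itemize}

\section{Related Works}
\subsection{Theory of Mixup}
Mixup is a form of vicinal risk minimization~\cite{vrm}.
Kimura~\cite{kimura} replaces the mixing partner by its mean, and compares upper bounds on the Rademacher complexity of linear classifiers and of the norm-bounded networks of~\cite{nts}.
Carratino et al.~\cite{carratino} and Zhang et al.~\cite{zhang} expand the mixup loss to second order, and the latter bound the complexity of the resulting regularized classes.
These complexity bounds improve the data-dependent factor in front of $n^{-1/2}$ for particular models.
Other works describe the unrestricted minimizer of the mixup loss~\cite{chidambaram}, or prove benefits in specific data models~\cite{oh,zou}.
We know of no published result that improves the dependence on $K/n$ for general classes.

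\subsection{U-Processes and Dense Models}
The mixup loss is a U-statistic up to its diagonal.
The known bound for the degenerate part of a bounded VC-type U-process is of order $K/n$~\cite{nolan,arcones,clemencon,chen}, and product kernels show that this cannot be improved in general.
For a single kernel, the inequality of Gin\'e, Lata{\l}a and Zinn~\cite{glz,adamczak} at confidence $1-e^{-K}$ has terms of orders $\sqrt K/n$, $K/n$, $(K/n)^{3/2}$ and $(K/n)^2$.
For mixup kernels, Theorem~\ref{thm:U} removes the two middle terms from the expected supremum over a class.

Our proof borrows the dense model principle of Green and Tao~\cite{gt}, with the minimax argument of Gowers~\cite{gowers} and Reingold et al.~\cite{rttv}.
The Fourier estimate in Lemma~\ref{lm:fourier} is in the spirit of velocity averaging~\cite{glps}.
That the density of a sum of two observations can be estimated at rate $n^{-1/2}$ goes back to Frees~\cite{frees}.

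\section{Notations and Preliminaries}
Let $d\ge2$ and $\mathcal Z=[0,1]^d\times\{-1,+1\}$.
The sample $B=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, is i.i.d.\ from a distribution $D$ whose input density is at most $M$.
We write $D_n$ for the empirical measure, $\nu=D_n-D$, $\omega f=\int f\,d\omega$, and $\|\cdot\|_2$ for the norm of $L^2(D)$.
The $\sigma_i$ are independent Rademacher variables, and $x^{(1)},x^{(2)},\dots$ are the coordinates of $x$.
All suprema are assumed measurable.

\begin{definition}{(Mixing law)}
Let $\lambda\in[0,1]$ be random and $t=\min\{\lambda,1-\lambda\}$.
The law is \emph{regular} with constant $A$ if $t>0$ almost surely and, conditionally on each interval $(\tau,2\tau]$ of positive probability with $\tau\in\{1/4,1/8,\dots\}$, $t$ has a density bounded by $A/\tau$.
For any mixing law, the \emph{effective dimension} is
\begin{equation}
K^*=\Bigl(\E\sqrt{\min\{K,t^{-d}\}}\Bigr)^2 .
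\end{equation}
\end{definition}
The law $Beta(\alpha,\alpha)$ is regular with $A=4^{|\alpha-1|}$.
For this law $t$ has a density of order $t^{\alpha-1}$, so $K^*$ is of order $K^{1-2\alpha/d}$, $\log^2(2K)$ or $1$ when $\alpha$ is below, equal to or above $d/2$, respectively.

Positive constants $C,c$ may change from line to line.
They depend only on $d$, $M$, $A$ and $\alpha$, and in this section they are absolute.
We assume that $n$ exceeds such a constant.

\begin{definition}{(Mixup gap)}
For a class $\cG$ of losses $g:[0,1]^d\times[-1,1]\to[-1,1]$, let
\begin{align*}
\hat\cR^*(g)&=\frac1{n^2}\sum_{i,j}\E_\lambda\, g(\lambda z_i+(1-\lambda)z_j),\\
\cR^*(g)&=\E_{z,z'\sim D}\,\E_\lambda\, g(\lambda z+(1-\lambda)z').
\end{align*}
The mixup gap is $\Gamma^*(\cG)=\E\sup_{g\in\cG}|\cR^*(g)-\hat\cR^*(g)|$.
\end{definition}
Exchanging the two examples shows that these quantities depend only on the law of $t$.
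The case $t=0$ is ordinary training.
We identify a classifier $h:[0,1]^d\to\{-1,+1\}$ with its loss $(1-yh(x))/2$.
At a mixed example, this is the usual $\lambda\one_{h\ne y_i}+(1-\lambda)\one_{h\ne y_j}$.
The clean error is $\cR(h)=D(h(x)\ne y)$.

\begin{definition}{(Mixup Rademacher complexity)}
For a class $H$ of classifiers,
\[
\fR^*_n(H)=\E\sup_{h\in H}\frac1{n^2}\sum_{i,j}\E_\lambda\bigl[(\lambda\sigma_i+(1-\lambda)\sigma_j)\,h(\lambda x_i+(1-\lambda)x_j)\bigr].
\]
\end{definition}
If the labels are fair coins independent of the inputs, then $\fR_n^*(H)\le2\Gamma^*(H)$.
We therefore prove upper bounds for $\Gamma^*$ and the matching lower bounds for $\fR^*_n$.

\begin{definition}{(Covering dimension)}
A class of functions has covering dimension at most $K\ge1$ if, for every probability measure $P$ and every $\delta\le1/2$, it contains a $\delta$-net in $L^1(P)$ of size at most $\delta^{-K}$.
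\end{definition}
A $[-1,1]$-valued class of VC dimension or pseudo-dimension $K$ has covering dimension at most $CK$~\cite{haussler}.
We use symmetrization, contraction, Massart's finite class lemma, hypercontractivity and Talagrand's inequality in their standard forms~\cite{blm}.
The first lemma is also standard.

\begin{lemma}\label{lm:bern}
Let $\Phi$ be a class of functions with $|\phi|\le b$ and $\|\phi\|_2\le s$.
Suppose that for every $P$ it contains a $\delta$-net in $L^1(P)$ of size at most $e^{nq}$, where $nq\ge2\log n$.
Then, both in expectation and with probability at least $1-n^{-2}$,
\[
\sup_{\phi\in\Phi}|\nu\phi|\le C(s\sqrt q+bq+\delta).
\]
\end{lemma}
\begin{proof}
Let $R=\E\sup_\phi|n^{-1}\sum_i\sigma_i\phi(z_i)|$.
Massart's lemma on a net in $L^1(D_n)$ gives $R\le\delta+C(q\,\E\sup_\phi D_n\phi^2)^{1/2}$.
Symmetrization and contraction give $\E\sup_\phi D_n\phi^2\le s^2+8bR$.
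Solving for $R$ proves the bound in expectation.
By Talagrand's inequality, the supremum is at most $C(\E\sup_\phi|\nu\phi|+s\sqrt q+bq)$ with probability at least $1-e^{-nq}$. \qed
\end{proof}

In the rest of this section, $D$ may be any distribution on any space.
Let $\cK$ be a class of symmetric kernels $k:\mathcal Z^2\to[-1,1]$.
For a signed measure $\omega$, put
\[
k\omega(z)=\int k(z,z')\,\omega(dz'),\qquad \|\omega\|_\cK=\sup_{k\in\cK}\|k\omega\|_2,
\]
and define
\begin{equation}\label{eq:r}
r=\frac1{\sqrt n}+\E\Bigl\|\frac1n\sum_{i=1}^n\sigma_i\delta_{z_i}\Bigr\|_\cK .
\end{equation}
Symmetrization gives $\E\|\nu\|_\cK\le2r$.
For $S\subseteq\{1,\dots,n\}$, let $\rho_S=n^{-1}\sum_{i\in S}\delta_{z_i}$.
The next lemma replaces every part of the sample by a measure of bounded density.

\begin{lemma}\label{lm:dense}
There is $\Delta=\Delta(B)\ge0$ with $\E\Delta\le2r$ such that every $S$ has a function $\theta_S:\mathcal Z\to[0,1]$ satisfying
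\[
D\theta_S=|S|/n,\qquad \|\rho_S-\theta_S\cdot D\|_\cK\le\Delta .
\]
Here $\theta\cdot D$ is the measure with density $\theta$ with respect to $D$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the convex hull of the functions $k(u\cdot D)$ with $k\in\cK$ and $\|u\|_2\le1$.
Its members satisfy $|w|\le1$, and $\|\omega\|_\cK=\sup_{w\in\mathcal W}\omega w$.
Define
\[
\Delta=\sup_{w\in\mathcal W,\ |\gamma|\le1}\nu\bigl((w-\gamma)_+\bigr).
\]
By symmetrization and contraction, $\E\Delta\le2\,\E\sup_{w,\gamma}n^{-1}\sum_i\sigma_i(w(z_i)-\gamma)\le2r$.

Fix $S$, and let $a=|S|/n$ and $\Theta=\{\theta:0\le\theta\le1,\ D\theta=a\}$.
Given $w$, choose $\gamma\in[-1,1]$ with $D(w>\gamma)\le a\le D(w\ge\gamma)$.
Some $\theta\in\Theta$ equals $1$ on $\{w>\gamma\}$ and $0$ on $\{w<\gamma\}$.
For this $\theta$,
\[
\rho_Sw\le a\gamma+D_n(w-\gamma)_+\le a\gamma+D(w-\gamma)_++\Delta=D(\theta w)+\Delta .
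\]
The set $\Theta$ is convex and weakly compact in $L^2(D)$.
The expression $\rho_Sw-D(\theta w)$ is affine in each of $\theta$ and $w$, and weakly continuous in $\theta$.
By the minimax theorem, a single $\theta\in\Theta$ works for all $w$. \qed
\end{proof}

\begin{theorem}\label{thm:U}
Let $\cK$ have covering dimension at most $K$, and let $p=K\log n/n$.
Then
\begin{equation}
\E\sup_{k\in\cK}|(\nu\otimes\nu)k|\le C\bigl(r\sqrt{p\log n}+p^2\log n\bigr).
\end{equation}
\end{theorem}
\begin{proof}
The left side is at most $4$, so we assume $p\le1$.
Errors of order $1/n$ are harmless, since $r\sqrt p\ge1/n$.
We use the following observation twice.
If $\omega$ has total variation at most $2$, then for every $P$,
\begin{equation}\label{eq:net}
\{k\omega:k\in\cK\}\text{ contains a $2n^{-3}$-net in $L^1(P)$ of size at most $e^{3np}$.}
\end{equation}
Indeed, take an $n^{-3}$-net of $\cK$ for the normalization of $P\otimes|\omega|$.

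\emph{Step 1: decoupling.}
Let $B'$ be an independent copy of $B$, with $\nu'=D_n'-D$.
Put $\bar k(z,z')=k(z,z')-kD(z)-kD(z')+(D\otimes D)k$.
Then $(\nu\otimes\nu)k=n^{-2}\sum_{i,j}\bar k(z_i,z_j)$ and $(\nu\otimes\nu')k=n^{-2}\sum_{i,j}\bar k(z_i,z_j')$.
The decoupling inequality~\cite[Theorem 3.1.1]{dlp} states that
\[
\E\sup_k\Bigl|\sum_{i\ne j}\bar k(z_i,z_j)\Bigr|\le C\,\E\sup_k\Bigl|\sum_{i\ne j}\bar k(z_i,z'_j)\Bigr|.
\]
The diagonals contribute $O(1/n)$ after normalization.
It thus suffices to bound $\E\sup_k|\nu(k\nu')|$.

\emph{Step 2: only a few examples matter.}
Condition on $B'$, and put $s=\|\nu'\|_\cK+1/n$ and $u=s/\sqrt p\ge1/n$.
Each $\phi=k\nu'$ satisfies $|\phi|\le2$ and $\|\phi\|_2\le s$.
Let $\bar\phi$ be $\phi$ clipped to $[-u,u]$.

Using \eqref{eq:net}, we apply Lemma~\ref{lm:bern} with $q=3p$ to two classes.
The functions $\bar\phi$ are bounded by $u$, have norm at most $s$, and admit $\delta=2n^{-3}$.
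The functions $\bar\phi^2/u^2$ take values in $[0,1]$, have mean at most $p$ and norm at most $\sqrt p$, and admit $\delta=4n^{-2}$.
Hence, with probability at least $1-2n^{-2}$, every $\phi$ satisfies
\[
|\nu\bar\phi|\le Cs\sqrt p,\qquad D_n(\bar\phi^2/u^2)\le C_1p .
\]
The second inequality shows that $|\phi(z_i)|>u$ for at most $m=C_1np$ indices.
Splitting these by the sign of $\phi$ gives $D_n|\phi-\bar\phi|\le2\max_{|S|\le m}|\rho_S\phi|$.
Also $D|\phi-\bar\phi|\le s^2/u=s\sqrt p$.
Taking expectations,
\begin{equation}\label{eq:sparse}
\E\sup_k|\nu(k\nu')|\le Cr\sqrt p+2\,\E\sup_k\max_{|S|\le m}|\rho_S(k\nu')|.
\end{equation}

\emph{Step 3: exchanging the two samples.}
Now condition on $B$, and let $\omega_S=\rho_S-\theta_S\cdot D$ with $\theta_S$ from Lemma~\ref{lm:dense}.
By the symmetry of $k$,
\[
\rho_S(k\nu')=D(\theta_S\,k\nu')+\nu'(k\omega_S).
\]
For $|S|\le m$, the first term is at most $\|\theta_S\|_2\|\nu'\|_\cK\le\sqrt{C_1p}\,\|\nu'\|_\cK$ in absolute value.
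This bound has expectation at most $Cr\sqrt p$.

The measure $\omega_S$ has total variation at most $2|S|/n$.
Therefore the functions $k\omega_S$ are small in two senses at once:
\[
|k\omega_S|\le2C_1p,\qquad\|k\omega_S\|_2\le\Delta .
\]
There are at most $(n+1)^m$ sets $S$.
By \eqref{eq:net}, Lemma~\ref{lm:bern} applies to the sample $B'$ with $q=Cp\log n$, and gives
\[
\E_{B'}\sup_{k,\,|S|\le m}|\nu'(k\omega_S)|\le C\bigl(\Delta\sqrt{p\log n}+p^2\log n+n^{-3}\bigr).
\]
We average over $B$ and substitute into \eqref{eq:sparse}. \qed
\end{proof}

The parameter $r$ is usually of order $\sqrt{K/n}$, and then Theorem~\ref{thm:U} returns the known rate $K/n$ up to logarithms.
We show next that for mixup, $r$ has a bound that does not involve the class at all.

\section{Complexity Reduction of General Classifiers with Mixup}
A loss $g$ defines the symmetric kernel
\[
k_g(z,z')=\tfrac12\,\E_t\bigl[g((1-t)z+tz')+g(tz+(1-t)z')\bigr],
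\]
and we have
\begin{equation}\label{eq:hoeff}
\hat\cR^*(g)-\cR^*(g)=2(\nu\otimes D)k_g+(\nu\otimes\nu)k_g .
\end{equation}

\begin{lemma}\label{lm:fourier}
Let $\tau\le1/4$, and let $t\in(\tau,2\tau]$ have a density bounded by $A/\tau$.
Let $\cK$ consist of the kernels $k_g$ of all measurable $g$ with $|g|\le1$.
Then, with an absolute constant $C$,
\[
r\le C\sqrt{\frac{AMd\log n}{n\tau^d}} .
\]
\end{lemma}
\begin{proof}
Let $\omega=n^{-1}\sum_i\sigma_i\delta_{z_i}$.
We must bound $(\omega\otimes(u\cdot D))k_g$ uniformly over $g$ and $\|u\|_2\le1$.
Split it according to the two labels $y,y'$ and the weights $(a,b)\in\{(1-t,t),(t,1-t)\}$.
It suffices to treat one of these eight terms.

Put $\omega_y=n^{-1}\sum_{i:y_i=y}\sigma_i\delta_{x_i}$.
Let $v$ be the Lebesgue density of the part of $u\cdot D$ with label $y'$, so that $\int v^2\le M$.
The image of $\omega_y\otimes v(x')dx'$ under $(x,x')\mapsto ax+bx'$ has a density $F_t$ supported in the unit cube.
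Our term is at most $\E_t\int|F_t|\le(\E_t\int F_t^2)^{1/2}$ in absolute value.
Since $\hat F_t(\xi)=\hat\omega_y(a\xi)\hat v(b\xi)$ and $b\ge\tau$, Plancherel's identity gives
\begin{align}
\E_t\int F_t^2&=\E_t\frac{1}{(2\pi b)^d}\int|\hat\omega_y(a\xi/b)|^2|\hat v(\xi)|^2d\xi\nonumber\\
&\le\frac M{\tau^d}\sup_\xi\E_t|\hat\omega_y(a\xi/b)|^2.\label{eq:planch}
\end{align}
The right side no longer involves $g$ or $u$.

The supremum is unchanged if $a/b$ is multiplied by a constant.
Both $\tau(1-t)/t$ and $t/(\tau(1-t))$ take values in $[0,4]$, and are monotone in $t$ with slope at least $1/(4\tau)$ in absolute value.
Their densities are therefore at most $CA$ times that of a standard normal variable $\zeta$.
So the supremum in \eqref{eq:planch} is at most $CA$ times
\begin{align*}
\sup_\xi\E_\zeta|\hat\omega_y(\zeta\xi)|^2
&=\sup_\xi\frac1{n^2}\sum_{y_i=y_j=y}\sigma_i\sigma_j\,e^{-(\xi\cdot(x_i-x_j))^2/2}\\
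&\le\sup_\xi\frac1{n^2}\sum_{y_i=y_j=y}\sigma_i\sigma_j\,\one_{|\xi\cdot(x_i-x_j)|\le1}.
\end{align*}
The inequality holds because $e^{-s^2/2}$ is an average of indicators of symmetric intervals.

Fix $B$.
The matrix of indicators is determined by the position of $\xi$ relative to at most $n^2$ hyperplanes in $\mathbb R^d$, so it takes at most $(2n^2+1)^d\le n^{3d}$ values.
For each value, the diagonal terms sum to at most $n$.
The other terms form a Rademacher chaos of order two with $L^2$ norm at most $2n$, hence with $L^q$ norm at most $2qn$ by hypercontractivity.
Taking $q=3d\log n$, the last supremum has expectation at most $Cd\log n/n$.
Jensen's inequality completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let the mixing law be regular, and let $\cG$ have covering dimension at most $K$.
Then
\begin{equation}\label{eq:main}
\Gamma^*(\cG)\le C\Biggl(\sqrt{\frac{K^*}n}\,\log n+\Bigl(\frac Kn\Bigr)^2\log^3n\Biggr).
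\end{equation}
In particular, this bounds $\Gamma^*(H)$ and $\fR_n^*(H)$ for every class $H$ of VC dimension at most $K$.
\end{theorem}
\begin{proof}
We may assume $p=K\log n/n\le1$.
The kernels $k_g$ have covering dimension at most $K$, because their distance in $L^1(P)$ is at most the $L^1$ distance of the losses under the law of the mixed point.
First, condition the mixing law on one dyadic interval $(\tau,2\tau]$.

The first term of \eqref{eq:hoeff} is at most $2\|\nu\|_\cK$ in absolute value.
By Theorem~\ref{thm:U} and Lemma~\ref{lm:fourier}, the gap is at most
\[
C(n\tau^d)^{-1/2}\log n+Cp^2\log n .
\]

The gap is also at most $C\sqrt p$.
Indeed, up to $2/n$, $\hat\cR^*(g)$ is the average over all permutations of the sample of the mean of $k_g$ over $\lfloor n/2\rfloor$ disjoint pairs.
These pairs are independent, so Jensen's inequality and Lemma~\ref{lm:bern} with $b=s=1$ apply.

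Since $\tau^{-d}\le2^dt^{-d}$, the smaller of the two bounds is at most
\[
C\sqrt{\min\{K,t^{-d}\}/n}\,\log n+Cp^2\log n
\]
for every $t$ in the interval.
The gap of a mixture of laws is at most the average of the gaps, so averaging over the intervals gives \eqref{eq:main}. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let the inputs be uniform on $[0,1]^d$, and let $C\le K\le n$.
For every mixing law, some class $H$ of VC dimension at most $K$ satisfies
\begin{equation}
\fR_n^*(H)\ge c\Biggl(\frac1{\log n}\sqrt{\frac{K^*}n}+\Bigl(\frac K{n\log n}\Bigr)^2\Biggr).
\end{equation}
\end{theorem}
\begin{proof}
It suffices to find one class for each term.
We regard the $\sigma_i$ as the labels.

\emph{Grids.}
For an integer $\ell$ with $\ell^d\le K$, let $H_\ell$ be the classifiers that are constant on each cell $Q$ of the grid of side $1/\ell$.
Then $\fR_n^*(H_\ell)=\sum_Q\E|\sum_i\sigma_ia_{iQ}|$, where
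\[
a_{iQ}=\frac1{n^2}\sum_j\E_t\bigl[(1-t)\one_Q((1-t)x_i+tx_j)+t\,\one_Q(tx_i+(1-t)x_j)\bigr].
\]
If $x_i$ lies in the open cube concentric with $Q$ of half its side, then $a_{iQ}\ge\Prob(t\le\frac1{4\ell})/(2n)$.
The number $n_Q$ of such $x_i$ is binomial with mean $n(2\ell)^{-d}\ge2^{-d}$, so $\E\sqrt{n_Q}\ge c\sqrt{n/\ell^d}$.
Khintchine's inequality gives
\[
\fR_n^*(H_\ell)\ge c\,n^{-1/2}\ell^{d/2}\,\Prob\bigl(t\le\tfrac1{4\ell}\bigr).
\]
Also $\fR_n^*(H_1)=\E|n^{-1}\sum_i\sigma_i|\ge cn^{-1/2}$.
Finally,
\[
\sqrt{K^*}\le C\Bigl(1+\sum_\ell\ell^{d/2}\,\Prob\bigl(t\le\tfrac1{4\ell}\bigr)\Bigr),
\]
where the sum runs over the $O(\log n)$ powers of two with $\ell^d\le K$.
One of these grids gives the first term.

\emph{Segments.}
For points $a=(a_1,\dots,a_s)$ of the cube, let $\Omega(a)=\bigcup_{i,j}[a_i,a_j]$.
Let $H$ contain the constant $-1$ and the classifiers that equal $+1$ exactly on some $\Omega(a)$.
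A point $x$ lies in $[a_i,a_j]$ if and only if $a_i-x$ and $a_j-x$ are linearly dependent with nonpositive inner product.
So membership in $\Omega(a)$ is determined by the signs of $Cs^2$ quadratic polynomials in the $ds$ parameters.
By Warren's bound on sign patterns~\cite{warren}, $H$ has at most $(Cms)^{ds}$ restrictions to any $m$ points.
Its VC dimension is thus at most $Cs\log(2s)$.
We take $s=\lfloor cK/\log K\rfloor$, with $c$ so small that this dimension is less than $K$ and $s\le n/8$.

With probability at least $3/4$, there are at least $s$ positive labels.
Let $S$ index the first $s$ of them, and let $\Omega=\Omega((x_i)_{i\in S})$.
Given the labels and $(x_i)_{i\in S}$, a mixed input that puts positive weight on an index outside $S$ has a density.
It almost surely misses the null set $\Omega$.
All other mixed examples have label $+1$, and those from $S\times S$ lie in $\Omega$.
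Writing $\tilde D_n$ for the law of $(\tilde x_{ij},\tilde y_{ij})$ given $B$, with $i,j$ uniform, we obtain almost surely
\begin{equation}\label{eq:seg}
\int\one_\Omega(x)\,y\,d\tilde D_n\ge(s/n)^2 .
\end{equation}
The classifier of $\Omega$ exceeds the correlation of the constant $-1$ by twice this integral, and the constant has expected correlation zero.
Hence $\fR_n^*(H)\ge(s/n)^2$. \qed
\end{proof}

The two terms have different meanings.
Without mixup, a model over-fits by adapting slightly to all $n$ examples.
Mixup limits this mechanism to $K^*$ degrees of freedom.
A model can still memorize about $K$ inputs, but it recognizes a mixed example only when it has memorized both parents.
This happens with probability about $(K/n)^2$, and Theorem~\ref{thm:upper} says that no class can do substantially more.

\section{Complexity Reduction of Deep and Shallow Networks with Mixup}
In this section, $\lambda\sim Beta(\alpha,\alpha)$.
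The signs of a ReLU architecture with $N$ parameters and $L$ layers have VC dimension $O(NL\log N)$~\cite{bhlm}.
At polylogarithmic depth, Theorem~\ref{thm:upper} therefore bounds the gap by $\sqrt{N^*/n}+(N/n)^2$ up to logarithms, where $N^*$ is the effective dimension for $K=N$.
To attain this, a network must recognize $s^2$ segments with about $s$ parameters.
It can do so by sorting, as in the textbook algorithm for finding two numbers with a given sum.

\begin{theorem}\label{thm:deep}
Let the inputs be uniform, and let $C\log^2n\le N\le n$.
Some ReLU architecture with at most $N$ parameters and $C\log^2n$ layers has a class of signs $H$ with
\[
\fR_n^*(H)\ge c\Biggl(\frac1{\log n}\sqrt{\frac{N^*}n}+\frac1{\log^4n}\Bigl(\frac Nn\Bigr)^2\Biggr).
\]
\end{theorem}
\begin{proof}
The $\ell_\infty$ distance to the complement of a grid cell is a ReLU network of constant size.
Signed sums of these distances realize $H_\ell$ off a null set with $C\ell^d$ parameters.
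This gives the first term.

For the second, let $s=\lfloor cN/\log^2n\rfloor\ge2$ and $\eta=n^{-C_2}$, with $C_2$ chosen below.
Given $a_1,\dots,a_s$, consider the slopes $\kappa_i=u_i/v_i$, where $u_i=x^{(2)}-a_i^{(2)}$ and $v_i=x^{(1)}-a_i^{(1)}$.
If $|v_i|\ge\eta$ and $J=\lceil3\log_2(1/\eta)\rceil$, then
\[
u_iv_i\prod_{j=0}^{J-1}\bigl(1+(1-v_i^2)^{2^j}\bigr)=\kappa_i\bigl(1-(1-v_i^2)^{2^J}\bigr)
\]
is within $\eta/2$ of $\kappa_i$.
Repeated squaring evaluates the left side with $O(J)$ multiplications.
Intermediate values and error amplification are at most $C^J=\eta^{-O(1)}$.
A ReLU network of size $O(\log(R/\delta))$ multiplies numbers in $[-R,R]$ to accuracy $\delta$~\cite{yarotsky}.
So a network of size $O(\log^2n)$ computes $\tilde\kappa_i$ with $|\tilde\kappa_i-\kappa_i|\le\eta$ whenever $|v_i|\ge\eta$.

Batcher's sorting network~\cite{batcher} orders the $\tilde\kappa_i$ using $O(\log^2s)$ layers of pairwise minima and maxima.
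With the sorted values $\tilde\kappa_{(i)}$, we output
\[
f(x)=\sum_{i<s}\bigl(3\eta-\tilde\kappa_{(i+1)}+\tilde\kappa_{(i)}\bigr)_+-\eta/2 .
\]
The total size is $O(s\log^2n)$.
Suppose that all $|v_i|\ge\eta$.
If $x\in[a_i,a_j]$ with $i\ne j$, then $\kappa_i=\kappa_j$ and $f(x)>0$.
Conversely, $f(x)>0$ implies $|u_iv_j-u_jv_i|\le5\eta$ for some $i\ne j$.
This condition defines a slab of volume at most $10\eta/|a_i^{(1)}-a_j^{(1)}|$ in the cube.

Take $S$ as in \eqref{eq:seg} and $a=(x_i)_{i\in S}$.
The expected volume of $\{f>0\}$ is at most $Cn^2\sqrt\eta$.
Let $t_0=n^{-3/\alpha}$, so that $\Prob(t<t_0)\le Cn^{-3}$, and fix $t\ge t_0$.
A mixed input from a pair outside $S\times S$ has conditional density at most $t_0^{-d}$.
It is accepted with probability at most $Ct_0^{-d}n^2\sqrt\eta$.
A mixed input from two distinct indices of $S$ is rejected only if some $|v_i|<\eta$, which has probability at most $2n\eta/t_0$.
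For large $C_2$, both probabilities are at most $n^{-3}$.
Comparing with the constant $-1$ as before gives $\fR_n^*(H)\ge s(s-1)/n^2-Cn^{-3}$. \qed
\end{proof}

We next restrict the norm and leave the width free, as in~\cite{nts,kimura}.
Let $\mathcal F_W$ consist of the networks
\[
f(x)=\sum_jv_j(w_j\cdot x+b_j)_+,\qquad\sum_j|v_j|\,|(w_j,b_j)|\le W,
\]
with $|f|\le1$ on the cube, where $|\cdot|$ is the Euclidean norm.
The norm condition holds whenever the product of the Frobenius norms of the two layers, biases included, is at most $W$.
Let $\cG_W$ be the class of their squared losses $(f(x)-y)^2/4$.

\begin{theorem}\label{thm:shallow}
Let $W=n^\beta$.
If $\beta<2/3$, then $\Gamma^*(\cG_W)\to0$ polynomially in $n$.
If $\beta>1/2+2/d$, then for uniform inputs and fair coin labels, the gap without mixup is at least $c$ for all large $n$.
The two ranges overlap for every $d\ge13$.
\end{theorem}
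\begin{proof}
Condition $t$ on $(\tau,2\tau]$.
By Lemma~\ref{lm:fourier}, the first term of \eqref{eq:hoeff} contributes at most $C(n\tau^d)^{-1/2}\log n$.
For the second term we use Maurey's sampling argument~\cite{barron}.
Each $f\in\mathcal F_W$ is the mean of a random neuron $v(w\cdot x+b)_+$ with $|v|\le W$ and $|(w,b)|=1$.
Let $f_1,f_2$ be independent averages of $m=\lceil n^{2/3}\rceil$ copies of it, and let $R_l=1+\|f_l\|_\infty$.
Symmetrization and contraction give $\E R_l\le2+CW/\sqrt m$.
Moreover,
\[
(f-y)^2=\E\Bigl[R_1R_2\cdot\frac{f_1-y}{R_1}\cdot\frac{f_2-y}{R_2}\Bigr].
\]
Each normalized factor is bounded by one and lies in a fixed class of pseudo-dimension $O(m\log m)$~\cite{bhlm}.
Their products thus have covering dimension $O(m\log m)$.
Since $(\nu\otimes\nu)k_g$ is linear in $g$, Theorem~\ref{thm:U} and Lemma~\ref{lm:fourier} give
\[
\E\sup_{g\in\cG_W}|(\nu\otimes\nu)k_g|\le C\Bigl(1+\frac{W^2}m\Bigr)\Bigl(\frac{\sqrt m}{n\tau^{d/2}}+\frac{m^2}{n^2}\Bigr)\log^5n .
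\]
The intervals with $\tau<n^{-\gamma}$ have total probability at most $Cn^{-\alpha\gamma}$, and on them the gap is at most one.
Therefore
\[
\Gamma^*(\cG_W)\le Cn^{-\alpha\gamma}+Cn^{\gamma d/2}\bigl(n^{-1/2}+W^2n^{-4/3}\bigr)\log^5n .
\]
A small $\gamma>0$ proves the first claim.

Without mixup, comparing $f$ with $-f$ shows that the gap is at least $\frac12\E\sup_fD_n(yf)$.
Fix a smooth bump with values in $[0,1]$ that is supported in the unit cube and equals one on the concentric cube of half the side.
Let $\chi_Q$ be its rescaled copy in the cell $Q$ of the grid with $\ell=\lfloor n^{1/d}\rfloor$.
Put $f=\frac12\sum_Q\epsilon_Q\chi_Q$, where $\epsilon_Q$ is the sign of $\sum_iy_i\chi_Q(x_i)$.
Khintchine's inequality gives $\E D_n(yf)\ge cn^{-1}\sum_Q\E\sqrt{n_Q}\ge c$.

The derivatives of $f$ of order $j\le d+2$ are bounded by $C\ell^j$.
By the Cauchy--Schwarz inequality and Plancherel's identity,
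\begin{align*}
\int(1+|\xi|^2)|\hat f|
&\le\ell^2\Bigl(\int(1+|\xi/\ell|^2)^{-d}\Bigr)^{1/2}\Bigl(\int(1+|\xi/\ell|^2)^{d+2}|\hat f|^2\Bigr)^{1/2}\\
&\le C\ell^{2+d/2}\le Cn^{1/2+2/d}.
\end{align*}
On the cube, a function is a uniform limit of networks of norm at most $C\int(1+|\xi|^2)|\hat f|$~\cite{kb}.
As $|f|\le1/2$, close enough approximations belong to $\mathcal F_W$. \qed
\end{proof}

Mixup therefore restores uniform convergence for some classes of unlimited width whose ordinary Rademacher complexity does not tend to zero.

\section{The Optimal Mixing Law}
We now turn to the error on clean test data.
Let $\mathcal D_M$, $M\ge1$, consist of the distributions with input density at most $M$ whose joint densities $D(dx,y)/dx$, $y=\pm1$, are $M$-Lipschitz on the cube.
A \emph{minimizer} is any $\hat h\in H$ within $n^{-3}$ of $\inf_H\hat\cR^*$.
Its \emph{excess error} is $\E\,\cR(\hat h)-\inf_H\cR$.

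\begin{theorem}\label{thm:clean}
Let $n^{d/(d+2)}\le K\le n$.
Below, $D$ ranges over $\mathcal D_M$ and $H$ over the classes of VC dimension at most $K$.
\begin{enumerate}
\item Let $t$ be uniform on $(\tau,2\tau]$, where $\tau$ is the largest power of two not exceeding $n^{-1/(d+2)}/4$.
For all $D$ and $H$, both $\E\sup_H|\cR(h)-\hat\cR^*(h)|$ and the excess error of every minimizer are at most
\[
C\bigl(n^{-1/(d+2)}\log n+(K/n)^2\log^3n\bigr).
\]
\item For every mixing law and every rule for selecting a minimizer, some $D$ and $H$ give excess error at least
\[
c\bigl(n^{-1/(d+2)}+(K/n)^2/\log^2n\bigr).
\]
\item Without mixup, some $D$ and $H$ give every minimizer excess error at least $c\sqrt{K/n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.}
Fix $t$ and $x'$.
The map $x\mapsto(1-t)x+tx'$ moves points by at most $t\sqrt d$, has Jacobian $(1-t)^d$, and misses a part of the cube of volume at most $dt$.
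So the law of $((1-t)x+tx',y)$ is within $Ct$ of $D$ in total variation.
Mixing the label changes the loss by at most $t$.
Hence $|\cR^*(h)-\cR(h)|\le C\tau$ for every classifier $h$.
Theorem~\ref{thm:upper}, with $A=1$ and $K^*\le\tau^{-d}$, now gives the uniform bound.
The excess error is at most twice this bound plus $n^{-3}$.

\emph{Part 2.}
The first term is the usual minimax bound.
Take $H=H_\ell$ with $\ell=\lfloor n^{1/(d+2)}\rfloor$, uniform inputs, and
\[
\E[y\mid x]=c_0\ell^{-1}\sum_Q\epsilon_Q\chi_Q(x),\qquad\epsilon_Q=\pm1,
\]
with the bumps of the previous proof scaled to this grid.
For small $c_0$, these distributions belong to $\mathcal D_M$.
Changing one sign changes the law of $B$ by a Kullback--Leibler divergence of at most $Cc_0^2n\ell^{-d-2}\le1$.
The class contains a Bayes classifier, and each wrong cell costs at least $c\ell^{-d-1}$.
Assouad's lemma~\cite{tsybakov} gives excess error at least $c/\ell$ for some choice of signs.

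For the second term, take uniform inputs and $\E[y\mid x]=-(2x^{(1)}-1)_+$.
Then $h_0=-1$ is a Bayes classifier.
A classifier that equals $+1$ on a set $U\subseteq\{x^{(1)}\ge3/4\}$ has error at least $\cR(h_0)+\mathrm{vol}(U)/2$.
For every $h$,
\begin{equation}\label{eq:gain}
\hat\cR^*(h_0)-\hat\cR^*(h)=\int\one_{h(x)=+1}\,y\,d\tilde D_n .
\end{equation}
Take $s$ as in Theorem~\ref{thm:lower}, and split $\{x^{(1)}\ge3/4\}$ into $J=\lceil8(n/s)^2\rceil$ sets of equal volume.
One of them, $U$, satisfies $\E\tilde D_n(x\in U)\le1/J$.
Let $H$ contain $h_0$ and the classifiers that equal $+1$ exactly on some $\Omega(a)\cup U$.
Its VC dimension is at most $K$.

A label is positive with probability $3/8$, so the argument for \eqref{eq:seg} again succeeds with probability at least $3/4$.
By Markov's inequality, $\tilde D_n(x\in U)\le(s/n)^2/2$ with probability at least $3/4$.
On both events, \eqref{eq:gain} is at least $(s/n)^2/2>n^{-3}$ for some $h\in H$, so $h_0$ is not a minimizer.
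The excess error is therefore at least $1/(16J)$.

\emph{Part 3.}
Keep the last distribution, and split $\{x^{(1)}<1/2\}$ into $K-1$ sets $Q$ of equal volume.
The labels are fair coins there.
The variable $G=n^{-1}\sum_Q(\sum_{x_i\in Q}y_i)_+$ satisfies $\E G\ge c\sqrt{K/n}$ and $\E G^2\le K/n$.
By the Paley--Zygmund inequality, $G\ge c_1\sqrt{K/n}$ with probability at least $c_1$.
Fix $U\subseteq\{x^{(1)}\ge3/4\}$ of volume $c_1^2\sqrt{K/n}/4$.
Then $D_n(x\in U)\ge c_1\sqrt{K/n}/2$ has probability at most $c_1/2$.

Let $H$ contain $h_0$ and the classifiers that equal $+1$ exactly on $U$ and some of the sets $Q$, so that $|H|\le2^K$.
By \eqref{eq:gain} with $t=0$, $h_0$ fails to be a minimizer with probability at least $c_1/2$.
The excess error is at least $c_1\mathrm{vol}(U)/4$. \qed
\end{proof}

This gives a precise form to the suggestion in~\cite{kimura} that $\lambda$ be kept near $0$ or $1$.
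A distance of order $n^{-1/(d+2)}$ is optimal up to logarithms, and choosing it requires no knowledge of the class.
Ignoring logarithms, ordinary training is guaranteed the minimax rate only for $K\le n^{1-2/(d+2)}$, while mixup keeps it for $K\le n^{1-1/(2d+4)}$.

\section{Geometric Perspective of Mixup Training: Segments and Midpoints}
A continuous mixing law spreads each pair of examples along a segment.
In Lemma~\ref{lm:fourier}, this averages the Fourier transform of the sample along rays.
Midpoints provide no such average, and a class can then exploit a single frequency that happens to resonate with the sample.

\begin{theorem}\label{thm:mid}
Let $\lambda=1/2$, let the inputs be uniform, and let all labels be $+1$.
For $C\le K\le n$, some class $H$ of $2^K$ classifiers has $\Gamma^*(H)\ge cK/n$.
\end{theorem}
\begin{proof}
Let $h_l(x)=\operatorname{sign}\cos(4\pi m^lx^{(1)})$ for $1\le l\le2^K$, where $m$ is a large integer.
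Put $U_{il}=m^lx_i^{(1)}\bmod1$.
Then $\cR^*(h_l)-\hat\cR^*(h_l)=\frac12T(U_{1l},\dots,U_{nl})$, where
\[
T(u)=\frac1{n^2}\sum_{i,j}\operatorname{sign}\cos\bigl(2\pi(u_i+u_j)\bigr).
\]
Every nontrivial Fourier coefficient of the law of $(U_{il})$ vanishes for large $m$.
So this array converges in law to independent uniform variables as $m\to\infty$.
Since $T$ is bounded and almost everywhere continuous, it suffices to treat the independent array.

Let $\vartheta=\sqrt{K/n}$, and first draw the $u_i$ independently from the density $1+\vartheta\cos2\pi u$.
Each off-diagonal term of $T$ has mean $\vartheta^2/\pi$, and its conditional mean given one argument is at most $\vartheta$ in absolute value.
Thus $\E T\ge(K/\pi-2)/n$ and $\mathrm{Var}\,T\le C(\vartheta^2/n+n^{-2})\le CK/n^2$.
For $K\ge C$, the event $T\ge K/(2\pi n)$ has probability at least $1/2$.

By the Cauchy--Schwarz inequality, this event has probability at least $\frac14(1+\vartheta^2/2)^{-n}\ge\frac14e^{-K/2}$ under the uniform law.
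Among $2^K$ independent trials, it occurs with probability at least $1/2$. \qed
\end{proof}

For example, let $K=n^{3/4}$.
Up to logarithms, the worst-case gap is $n^{-1/8}$ without mixup, at least $n^{-1/4}$ with midpoints, and $n^{-1/2}$ when $\lambda$ is uniform on $[1/4,3/4]$.

\section{Conclusion and Discussion}
We determined the worst-case generalization gap of mixup over VC classes, and the best clean excess error that a mixing law can guarantee, both up to logarithmic factors.
In each case, the classical rate $\sqrt{K/n}$ is replaced by a smoothing term plus its own fourth power.

The results concern a fixed dimension, inputs with a bounded density, and the loss averaged over all pairs.
The constants can grow exponentially in $d$, and the gain appears only when $K$ exceeds $t^{-d}$ for typical $t$.
We do not analyze optimization, or data that lie on a curved submanifold.
We also do not know whether the exponent $2/3$ in Theorem~\ref{thm:shallow} is optimal, or whether that theorem extends to deeper norm-bounded networks.

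\end{document}
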